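\documentclass[10pt,a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diam}[1]{\langle {#1} \rangle}
\newcommand{\boxm}[1]{[{#1}]}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Con}{\mathsf{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\PDL}{\mathtt{PDL}}
\newcommand{\NPDL}{\mathbb{N}\mathtt{PDL}}

\title[A Short Proof for PDL with Program Costs]{A Short Proof of Decidability and Completeness for Propositional Dynamic Logic with Program Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
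Manoorkar and Poiger recently introduced $\NPDL$, a version of Propositional Dynamic Logic in which transitions have costs in the extended natural numbers and modalities carry finite budgets. Their main results are the decidability of this logic and the weak completeness of a Hilbert system for it. We give a short, self-contained proof of both, for the same language and the same axioms. The proof builds one finite model, whose states are vectors of least costs and whose weights are the smallest ones allowed by a triangle inequality. It uses neither filtration nor an infinite canonical model. The same lemmas show that satisfiability is \textsc{exptime}-complete, even with budgets written in binary, which answers the main open question of Manoorkar and Poiger.
\end{abstract}

\maketitle

\section{Introduction}\label{section:Introduction}

\emph{Propositional Dynamic Logic} ($\PDL$) is the modal logic of regular programs~\cite{FL79,HKT00}. It can say that a program leads to a state with a given property, but not how much it costs to get there. To express this, Manoorkar and Poiger~\cite{MP26} introduced the logic $\NPDL$. Its transitions are weighted, weights add up along an execution, and $\diam{\pi}^m\varphi$ says that `\emph{some execution of $\pi$ within budget $m$ ends in a $\varphi$-state}' (Subsection~\ref{subsection:Syntax}).

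The main results of~\cite{MP26} are \emph{decidability} \cite[Theorem~3.12]{MP26} and weak \emph{completeness} \cite[Corollary~4.7]{MP26}. Both rest on a Fischer-Ladner closure which lists all ways of distributing a budget over the parts of a program. Decidability is obtained from a filtration theorem and a separate argument that large weights can be cut off. Completeness is obtained from an infinite canonical pseudo-model, an analysis of each program construct in it, and a second filtration theorem.

In this article we derive both results from one finite model (Theorem~\ref{theorem:Main}), using two observations. First, the induction axiom, which speaks of a single invariant, yields a rule for a \emph{chain of formulas indexed by the budget} (Lemma~\ref{lemma:Induction}). With this rule, iteration can be treated as in standard $\PDL$. Second, a state need not list the ways of distributing a budget. It only has to store one number, a \emph{least cost}, for each node in the syntax tree of the given formula (Subsection~\ref{subsection:Vectors}). The weights are then differences of such numbers, so the bounds on states and weights hold by definition. One half of the Truth Lemma becomes a triangle inequality, and the other half follows from the derived rule (Subsection~\ref{subsection:Models}). The weighted closure and its size estimate, the cut-off models, the canonical pseudo-model and both filtration theorems are no longer needed.

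The \emph{complexity} of satisfiability is placed between \textsc{exptime} and \textsc{2exptime} in~\cite{MP26}, and closing this gap is the main problem posed there. With no further lemma, our proof gives an exponential-time algorithm, even for budgets in binary (Section~\ref{section:Complexity}). We use no result of~\cite{MP26}. The only fact about $\PDL$ that we assume is its \textsc{exptime}-hardness, which is needed only for the matching lower bound.

\textbf{Related Work.} Our argument follows the plan of Kozen and Parikh's completeness proof for $\PDL$~\cite{KP81}. From it we take the use of finite consistent conjunctions as states, and the application of induction to a formula describing a reachability set. Our set of `tasks' is essentially the unweighted closure of Fischer and Ladner~\cite{FL79}. The algorithm is an instance of Pratt's elimination method~\cite{Pratt79}; Doczkal and Bard~\cite{DB18} combine this method with that of Kozen and Parikh to prove completeness and decidability of (converse) $\PDL$ together. Using the monotonicity of numerical bounds to keep a state space singly exponential has a precedent in the tableau for real-time CTL of Emerson, Mok, Sistla and Srinivasan~\cite{EMSS92}, and our triangle inequality is the familiar potential argument for shortest paths. What we add is the derivation of Lemma~\ref{lemma:Induction} from the axioms of~\cite{MP26}, and the model on cost vectors. For other quantitative formalisms, there are completeness theorems for a weighted $\mu$-calculus~\cite{LMX15} and for finitely weighted Kleene algebra with tests~\cite{Sedlar24}, and model checking results for a different resource-bounded $\PDL$~\cite{LW26}.

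\section{Propositional Dynamic Logic with Program Costs}\label{section:Logic}

In this section, we recall the logic of~\cite{MP26} (Subsection~\ref{subsection:Syntax}) and its axioms, from which we derive the induction rule used later (Subsection~\ref{subsection:Axioms}).

\subsection{Syntax and Semantics}\label{subsection:Syntax}

Let $p$ range over propositional variables, $a$ over atomic programs, and the \emph{budget} $m$ over $\N=\{0,1,\dots\}$.

\begin{definition}[Language]
\emph{Formulas} and \emph{programs} are generated by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \diam{\pi}^m\varphi,
\qquad
\pi ::= a \mid \pi\cup\pi \mid \pi;\pi \mid \pi^\ast \mid \varphi?.
\]
\end{definition}

The other Boolean connectives and $\boxm{\pi}^m\varphi:=\neg\diam{\pi}^m\neg\varphi$ are abbreviations, and the empty disjunction is $\bot$. Formulas occurring inside tests count as \emph{subformulas}. We write $|\varphi|$ for the number of formula and program nodes in the syntax tree of $\varphi$, and $N(\varphi)$ for the largest budget in $\varphi$ (or $0$ if there is none).

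\begin{definition}[Models and satisfaction]
A \emph{model} $\M=\langle X,\{R_a\}_a,\Val\rangle$ has a set of states $X$, weights $R_a\colon X^2\to\N\cup\{\infty\}$ and sets $\Val(p)\subseteq X$. Variables and Boolean connectives are interpreted as usual, and
\begin{itemize}
\item $x\Vdash\diam{\pi}^m\varphi$ iff $R_\pi(x,y)\le m$ for some $y$ with $y\Vdash\varphi$;
\item $R_{\pi\cup\rho}(x,y)=\min\{R_\pi(x,y),R_\rho(x,y)\}$;
\item $R_{\pi;\rho}(x,y)=\min_{v\in X}\big(R_\pi(x,v)+R_\rho(v,y)\big)$;
\item $R_{\pi^\ast}(x,y)$ is the least cost $\sum_{i<k}R_\pi(x_i,x_{i+1})$ of a path $x=x_0,\dots,x_k=y$ with $k\ge0$;
\item $R_{\theta?}(x,y)$ is $0$ if $x=y$ and $x\Vdash\theta$, and is $\infty$ otherwise.
\end{itemize}
A formula is \emph{satisfiable} if it is true somewhere in some model, and \emph{valid} if its negation is not satisfiable.
\end{definition}

\subsection{Axioms and Induction with Budgets}\label{subsection:Axioms}

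The following system is that of \cite[Definition~4.1]{MP26}, with an evident misprint in the choice axiom corrected.

\begin{definition}[Provability]\label{definition:Axioms}
We write $\vdash\varphi$ if $\varphi$ is derivable from propositional tautologies and the axioms below by modus ponens and \emph{monotonicity} (from $\varphi\to\psi$ infer $\diam{\pi}^m\varphi\to\diam{\pi}^m\psi$).
\begin{enumerate}[label=(A\arabic*)]
\item $\diam{\pi}^m\bot\leftrightarrow\bot$
\item $\diam{\pi}^m(\varphi\vee\psi)\leftrightarrow\diam{\pi}^m\varphi\vee\diam{\pi}^m\psi$
\item $\diam{\pi}^n\varphi\to\diam{\pi}^m\varphi$, where $n\le m$
\item $\diam{\pi\cup\rho}^m\varphi\leftrightarrow\diam{\pi}^m\varphi\vee\diam{\rho}^m\varphi$
\item $\diam{\pi;\rho}^m\varphi\leftrightarrow\bigvee_{i+j=m}\diam{\pi}^i\diam{\rho}^j\varphi$
\item $\diam{\pi^\ast}^m\varphi\leftrightarrow\varphi\vee\bigvee_{i+j=m}\diam{\pi}^i\diam{\pi^\ast}^j\varphi$
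\item $\diam{\theta?}^m\varphi\leftrightarrow\theta\wedge\varphi$
\item $\big(\varphi\wedge\bigwedge_{i=0}^m\boxm{\pi^\ast}^i(\varphi\to\boxm{\pi}^{m-i}\varphi)\big)\to\boxm{\pi^\ast}^m\varphi$
\end{enumerate}
We abbreviate $\vdash\alpha\to\beta$ to $\alpha\vdash\beta$, and call $\alpha$ \emph{consistent} if $\alpha\nvdash\bot$.
\end{definition}

Propositional reasoning and monotonicity will be used without mention.

\begin{proposition}[Soundness]\label{proposition:Soundness}
Provable formulas are valid. Hence satisfiable formulas are consistent.
\end{proposition}
\begin{proof}
The rules, (A1)--(A4) and (A7) are immediate from the semantics. For (A5), split the cost at the intermediate state. For (A6), split a path of positive length after its first step. For (A8), assume the antecedent at $x_0$ and let $x_0,\dots,x_k$ be a path of cost at most $m$. Suppose $x_j\Vdash\varphi$ with $j<k$, and let $i$ be the cost of the first $j$ steps. Then $x_j\Vdash\boxm{\pi}^{m-i}\varphi$ and the next step costs at most $m-i$, so $x_{j+1}\Vdash\varphi$. By induction $x_k\Vdash\varphi$.
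\end{proof}

The next lemma is our only use of (A8). Think of $\chi_j$ as saying that some goal is within budget $j$.

\begin{lemma}[Induction with budgets]\label{lemma:Induction}
Let $\chi_0,\chi_1,\dots$ be formulas such that $\chi_j\vdash\chi_{j+1}$ and $\diam{\pi}^i\chi_j\vdash\chi_{i+j}$ for all $i,j$. Then $\diam{\pi^\ast}^m\chi_j\vdash\chi_{m+j}$ for all $m,j$.
\end{lemma}
\begin{proof}
Strong induction on $m$, for all $j$ at once. The contrapositive of (A8) for the formula $\neg\chi_j$ gives
\[
\diam{\pi^\ast}^m\chi_j\ \vdash\ \chi_j\vee\bigvee_{i=0}^m\diam{\pi^\ast}^i\big(\neg\chi_j\wedge\diam{\pi}^{m-i}\chi_j\big).
\]
We check that each disjunct implies $\chi_{m+j}$. For $\chi_j$ this is the first assumption. The disjunct with $i=m$ is refutable by (A1), since $\diam{\pi}^0\chi_j\vdash\chi_j$. For $i<m$, the second assumption and the inductive hypothesis give
\[
\diam{\pi^\ast}^i\diam{\pi}^{m-i}\chi_j\ \vdash\ \diam{\pi^\ast}^i\chi_{m-i+j}\ \vdash\ \chi_{m+j}.\qedhere
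\]
\end{proof}

\section{Decidability and Completeness}\label{section:Main}

In this section, we fix a formula $\varphi$ and put $N=N(\varphi)$. We define the states of our model (Subsection~\ref{subsection:Vectors}), prove a Truth Lemma (Subsection~\ref{subsection:Models}), and deduce the main results (Subsection~\ref{subsection:Results}).

\subsection{Cost Vectors}\label{subsection:Vectors}

A \emph{task} is either a formula $\psi$, or a pair $\pi\cdot t$ of a program and a task. We read $\pi\cdot\rho\cdot\psi$ as `\emph{run $\pi$, then run $\rho$, and end in a $\psi$-state}'. That $t$ can be done within budget $m$ is expressed by the formula $t^{\le m}$, where
\[
\psi^{\le m}:=\psi,\qquad(\pi\cdot t)^{\le m}:=\bigvee_{i+j\le m}\diam{\pi}^i\,t^{\le j}.
\]
Note that $t^{\le m}\to t^{\le m+1}$ is a tautology.

\begin{definition}[Tasks of $\varphi$]\label{definition:Tasks}
Going down the syntax tree of $\varphi$, we give each occurrence of a program a task, its \emph{continuation}.
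\begin{itemize}
\item In $\diam{\pi}^m\psi$, the program $\pi$ gets $\psi$.
\item If $\pi\cup\rho$ has continuation $t$, then $\pi$ and $\rho$ both get $t$.
\item If $\pi;\rho$ has continuation $t$, then $\rho$ gets $t$ and $\pi$ gets $\rho\cdot t$.
\item If $\pi^\ast$ has continuation $t$, then $\pi$ gets $\pi^\ast\cdot t$.
\end{itemize}
The set $T$ consists of the subformulas of $\varphi$ and the tasks $\pi\cdot t$ such that some occurrence of $\pi$ has continuation $t$.
\end{definition}

Each node of the tree contributes one task, so $|T|\le|\varphi|$. By inspection of the four clauses, every continuation belongs to $T$.

\begin{definition}[Cost vectors]\label{definition:Vectors}
A \emph{(cost) vector} is a map $x\colon T\to\{0,\dots,N+1\}$. It is \emph{admissible} if each of the following holds whenever the task on the left is in $T$ (in which case so are the other tasks mentioned).
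\begin{enumerate}[label=(V\arabic*)]
\item $x((\pi\cup\rho)\cdot t)\le\min\{x(\pi\cdot t),\,x(\rho\cdot t)\}$,
\item $x((\pi;\rho)\cdot t)\le x(\pi\cdot\rho\cdot t)$,
\item $x(\pi^\ast\cdot t)\le\min\{x(t),\,x(\pi\cdot\pi^\ast\cdot t)\}$,
\item $x(\theta?\cdot t)\le x(t)$, provided that $x(\theta)=0$.
\end{enumerate}
\end{definition}

The number $x(t)$ is a claim about the least cost of $t$, with $N+1$ standing for `more than $N$'. In particular, $x(\psi)=0$ claims that $\psi$ is true. All claims of $x$ together form the formula
\[
\widehat{x}:=\bigwedge_{t\in T}\Big(\bigwedge_{m<x(t)}\neg t^{\le m}\ \wedge\bigwedge_{x(t)\le m\le N}t^{\le m}\Big).
\]
We call $x$ \emph{consistent} if $\widehat{x}$ is. For a set $S$ of vectors and an arbitrary formula $\alpha$, let
\[
\widehat{S}:=\bigvee_{x\in S}\widehat{x},\qquad
\Con(\alpha):=\{x\mid\widehat{x}\wedge\alpha\text{ is consistent}\}.
\]
Clearly $\Con$ sends finite disjunctions to unions, and $\alpha\vdash\beta$ implies $\Con(\alpha)\subseteq\Con(\beta)$.

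\begin{lemma}\label{lemma:Vectors}
The following hold.
\begin{enumerate}
\item $\Con(\alpha)\subseteq S$ iff $\alpha\vdash\widehat{S}$. In particular $\alpha\vdash\widehat{\Con(\alpha)}$ and $\Con(\widehat{S})\subseteq S$.
\item If $x$ is consistent, $t\in T$ and $m\le N$, then
\[
x(t)\le m\quad\text{iff}\quad\widehat{x}\vdash t^{\le m}\quad\text{iff}\quad x\in\Con(t^{\le m}).
\]
\item Every consistent vector is admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)}: Since each $t^{\le m}\to t^{\le m+1}$ is a tautology, so is the statement that exactly one of the formulas $\widehat{x}$ holds. Thus both sides say that $\alpha\vdash\neg\widehat{x}$ for all $x\notin S$.

\emph{(2)}: If $x(t)\le m$ then $t^{\le m}$ is a conjunct of $\widehat{x}$, and otherwise $\neg t^{\le m}$ is.

\emph{(3)}: An inequality $x(s')\le x(s)$ is trivial if $x(s)=N+1$. Otherwise, by~(2), it follows once $\widehat{x}\wedge s^{\le m}\vdash(s')^{\le m}$ for $m=x(s)$. For (V1), apply (A4) to each disjunct of $s^{\le m}$. For (V2), use (A2) and then (A5) to get
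\[
(\pi\cdot\rho\cdot t)^{\le m}\ \vdash\bigvee_{i+j+k\le m}\diam{\pi}^i\diam{\rho}^j\,t^{\le k}\ \vdash\ ((\pi;\rho)\cdot t)^{\le m}.
\]
For (V3), the same computation with (A6) gives $(\pi\cdot\pi^\ast\cdot t)^{\le m}\vdash(\pi^\ast\cdot t)^{\le m}$, and (A6) also gives $t^{\le m}\vdash\diam{\pi^\ast}^0t^{\le m}$. For (V4), we have $\widehat{x}\vdash\theta$, and $\theta\wedge t^{\le m}\vdash\diam{\theta?}^0t^{\le m}$ by~(A7).
\end{proof}

\subsection{Vector Models and the Truth Lemma}\label{subsection:Models}

Throughout this subsection, $X$ is \emph{any set of admissible vectors that contains all consistent vectors}. For the main theorem, $X$ will just be the set of consistent vectors. Larger sets are used only in Section~\ref{section:Complexity}.

\begin{definition}[Vector model]\label{definition:Model}
The model $\M_X$ has states $X$ and weights
\[
R_a(x,y):=\min\{m\in\N\mid x(a\cdot t)\le m+y(t)\text{ for all $t$ with }a\cdot t\in T\}.
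\]
We put $\Val(p):=\{x\in X\mid x(p)=0\}$ if $p\in T$, and $\Val(p):=\varnothing$ otherwise. A subformula $\psi$ of $\varphi$ is \emph{correct at} $x\in X$ if
\[
\M_X,x\Vdash\psi\quad\Longleftrightarrow\quad x(\psi)=0,
\]
and it is \emph{correct} if it is correct at every $x\in X$. A program occurring in $\varphi$ \emph{has correct tests} if $\theta$ is correct for every test $\theta?$ in it.
\end{definition}

There are at most $(N+2)^{|\varphi|}$ states, and $R_a(x,y)\le N+1$ always holds. We first show that no execution is cheaper than the vectors claim.

\begin{lemma}[Triangle inequality]\label{lemma:Triangle}
If $\pi\cdot t\in T$ and $\pi$ has correct tests, then
\[
x(\pi\cdot t)\le R_\pi(x,y)+y(t)\qquad\text{for all }x,y\in X.
\]
\end{lemma}
\begin{proof}
Induction on the program, for all $t$ at once. The atomic case is the definition of $R_a$, and the case of choice follows from (V1) and the inductive hypothesis.

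\emph{$\bullet$ Case $\theta?$}: If $R_{\theta?}(x,y)$ is finite, then $x=y$ and $x\Vdash\theta$. By correctness $x(\theta)=0$, so (V4) applies.

\emph{$\bullet$ Case $\pi;\rho$}: For every $v\in X$, (V2) and the inductive hypotheses give
\[
x((\pi;\rho)\cdot t)\le R_\pi(x,v)+v(\rho\cdot t)\le R_\pi(x,v)+R_\rho(v,y)+y(t).
\]

\emph{$\bullet$ Case $\pi^\ast$}: For all $u,v\in X$, (V3) and the inductive hypothesis give
\[
u(\pi^\ast\cdot t)\le u(\pi\cdot\pi^\ast\cdot t)\le R_\pi(u,v)+v(\pi^\ast\cdot t).
\]
Apply this along a cheapest path from $x$ to $y$, and finish with $y(\pi^\ast\cdot t)\le y(t)$.
\end{proof}

Next, every execution that a vector can consistently promise exists. The formula $\alpha$ below is arbitrary, which is what makes composition immediate.

\begin{lemma}[Existence Lemma]\label{lemma:Existence}
Let $\pi$ occur in $\varphi$ and have correct tests. For every formula $\alpha$, every $m\in\N$ and every $x\in\Con(\diam{\pi}^m\alpha)$, there is $y\in\Con(\alpha)$ with $R_\pi(x,y)\le m$.
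\end{lemma}
\begin{proof}
Induction on the program. Note that all sets $\Con(\beta)$ are contained in $X$.

\emph{$\bullet$ Case $a$}: From $\alpha\vdash\widehat{\Con(\alpha)}$, (A1) and (A2) we get $x\in\Con(\diam{a}^m\widehat{y})$ for some $y\in\Con(\alpha)$. Let $a\cdot t\in T$ and $j=y(t)$. We must show $x(a\cdot t)\le m+j$, which is trivial if $m+j>N$. Otherwise $\widehat{y}\vdash t^{\le j}$, so $\diam{a}^m\widehat{y}\vdash(a\cdot t)^{\le m+j}$, and Lemma~\ref{lemma:Vectors}(2) applies.

\emph{$\bullet$ Case $\theta?$}: By (A7), $x$ lies in $\Con(\theta)$ and in $\Con(\alpha)$. Then $x(\theta)=0$ by Lemma~\ref{lemma:Vectors}(2), so $x\Vdash\theta$ by correctness. Take $y=x$.

\emph{$\bullet$ Case $\pi\cup\rho$}: By (A4), $x$ lies in $\Con(\diam{\pi}^m\alpha)$ or in $\Con(\diam{\rho}^m\alpha)$. Apply the inductive hypothesis.

\emph{$\bullet$ Case $\pi;\rho$}: By (A5), $x\in\Con(\diam{\pi}^i\diam{\rho}^j\alpha)$ for some $i+j=m$. The inductive hypotheses give first $v\in\Con(\diam{\rho}^j\alpha)$ with $R_\pi(x,v)\le i$, and then $y\in\Con(\alpha)$ with $R_\rho(v,y)\le j$.

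\emph{$\bullet$ Case $\pi^\ast$}: For $j\in\N$ let
\[
S_j:=\{u\in X\mid R_{\pi^\ast}(u,y)\le j\text{ for some }y\in\Con(\alpha)\},
\]
so that $\Con(\alpha)\subseteq S_0\subseteq S_1\subseteq\cdots$. If $u\in\Con(\diam{\pi}^i\widehat{S_j})$, the inductive hypothesis gives $v\in\Con(\widehat{S_j})\subseteq S_j$ with $R_\pi(u,v)\le i$, and hence $u\in S_{i+j}$. By Lemma~\ref{lemma:Vectors}(1), this means $\diam{\pi}^i\widehat{S_j}\vdash\widehat{S_{i+j}}$. Thus Lemma~\ref{lemma:Induction} applies to the formulas $\widehat{S_j}$, and since $\alpha\vdash\widehat{S_0}$ we obtain
\[
\diam{\pi^\ast}^m\alpha\ \vdash\ \diam{\pi^\ast}^m\widehat{S_0}\ \vdash\ \widehat{S_m}.
\]
By Lemma~\ref{lemma:Vectors}(1) again, $x\in S_m$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lemma:Truth}
If all proper subformulas of a subformula of $\varphi$ are correct, then that subformula is correct at every consistent vector $x$.
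\end{lemma}
\begin{proof}
For variables this is the definition of $\Val$. For every subformula $\psi$ of $\varphi$, the consistent formula $\widehat{x}$ implies $\psi$ if $x(\psi)=0$ and implies $\neg\psi$ otherwise. So the condition $x(\psi)=0$ respects negation and conjunction, which settles the Boolean cases. It remains to consider $\diam{\pi}^m\psi$, where $m\le N$, the formula $\psi$ is correct, and $\pi$ has correct tests. We use Lemma~\ref{lemma:Vectors}(2) throughout.

Suppose $x(\diam{\pi}^m\psi)=0$, that is, $x\in\Con(\diam{\pi}^m\psi)$. Lemma~\ref{lemma:Existence} gives $y\in\Con(\psi)$ with $R_\pi(x,y)\le m$. Then $y(\psi)=0$, so $y\Vdash\psi$ and $x\Vdash\diam{\pi}^m\psi$.

Conversely, suppose $R_\pi(x,y)\le m$ and $y\Vdash\psi$ for some $y\in X$. Then $y(\psi)=0$, so $x(\pi\cdot\psi)\le m$ by Lemma~\ref{lemma:Triangle}. With (A3) we get $\widehat{x}\vdash(\pi\cdot\psi)^{\le m}\vdash\diam{\pi}^m\psi$, that is, $x(\diam{\pi}^m\psi)=0$.
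\end{proof}

\subsection{The Main Theorem}\label{subsection:Results}

We now apply the Truth Lemma to the smallest possible set $X$.

\begin{theorem}[Main Theorem]\label{theorem:Main}
For every $\NPDL$-formula $\varphi$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\varphi$ is consistent.
\item $\varphi$ is satisfiable in a model with at most $(N(\varphi)+2)^{|\varphi|}$ states in which all weights of atomic programs lie in $\{0,\dots,N(\varphi)+1\}$.
\item $\varphi$ is satisfiable.
\end{enumerate}
\end{theorem}
\begin{proof}
Trivially (ii) implies (iii), and (iii) implies (i) by Proposition~\ref{proposition:Soundness}. Assume (i) and let $X$ be the set of consistent vectors, which are admissible by Lemma~\ref{lemma:Vectors}(3). By Lemma~\ref{lemma:Truth} and induction, every subformula of $\varphi$ is correct in $\M_X$. Lemma~\ref{lemma:Vectors}(1) with $S=\varnothing$ shows that there is some $x\in\Con(\varphi)$. Then $x(\varphi)=0$, and hence $\M_X,x\Vdash\varphi$.
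\end{proof}

\begin{corollary}[Completeness]\label{corollary:Completeness}
The valid $\NPDL$-formulas are exactly those provable in the system of Definition~\ref{definition:Axioms}.
\end{corollary}
\begin{proof}
Apply the equivalence of (i) and (iii) to the negation of the formula.
\end{proof}

\begin{corollary}[Decidability]\label{corollary:Decidability}
It is decidable whether a given $\NPDL$-formula is satisfiable, and whether it is valid.
\end{corollary}
\begin{proof}
Up to isomorphism, and ignoring symbols that do not occur in $\varphi$, there are finitely many models as in (ii). List them and evaluate $\varphi$ in each, computing iterations by shortest paths. For validity, do the same with $\neg\varphi$.
\end{proof}

\begin{remark}[Comparison]
The counterpart of the iteration case of Lemma~\ref{lemma:Existence} is the proof of \cite[Theorem~4.6]{MP26}. There, (A8) is applied to a formula defining a set of maximal consistent theories. For positive budgets that set is specified in terms of the unfiltered canonical weights, and its definability is not argued. The issue does not arise here, because each $S_j$ is a finite set of vectors. Also, our bound on the number of states differs from that of \cite[Corollary~3.8]{MP26}. It is larger for some formulas, such as $\diam{a}^mp$, but it is always singly exponential in the length of the input.
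\end{remark}

\section{Complexity Bounds}\label{section:Complexity}

In this section, we replace the search in Corollary~\ref{corollary:Decidability} by elimination in the style of Pratt~\cite{Pratt79}. This is possible because admissibility and the weights of $\M_X$ are defined by numerical inequalities, with no reference to provability.

\begin{theorem}[Complexity]\label{theorem:Complexity}
Satisfiability of an $\NPDL$-formula $\varphi$ is decidable in time polynomial in the length of the input and in $K=(N(\varphi)+2)^{|\varphi|}$. The problem is \emph{\textsc{exptime}}-complete, whether budgets are written in unary or in binary.
\end{theorem}
\begin{proof}
\textbf{Algorithm.} Start with the set $X$ of all admissible vectors. As long as some subformula of $\varphi$ is not correct in $\M_X$, choose a smallest one, and delete from $X$ a vector at which it is not correct. At the end, accept if $x(\varphi)=0$ for some $x\in X$.

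\textbf{Correctness.} Initially $X$ contains all consistent vectors by Lemma~\ref{lemma:Vectors}(3), and by Lemma~\ref{lemma:Truth} each deletion preserves this property. If $\varphi$ is satisfiable, it is consistent, so there is some $x\in\Con(\varphi)$. This vector survives and has $x(\varphi)=0$, so the algorithm accepts. Conversely, $\varphi$ is correct in the final model, so acceptance yields a state that satisfies it.

\textbf{Running time.} There are at most $K$ vectors, and hence at most $K$ deletions. Each round evaluates $\varphi$ bottom-up with $O(|\varphi|K^3)$ arithmetic operations, using the Floyd--Warshall algorithm for iterations (as in \cite[Subsection~5.2]{MP26}). Costs above $N(\varphi)$ may be stored as $\infty$, since they never contribute to a cost of at most $N(\varphi)$. The formulas $t^{\le m}$ and $\widehat{x}$ are never constructed. For an input of length $n$ we have $K\le2^{O(n^2)}$ under either encoding.

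\textbf{Lower bound.} Satisfiability for $\PDL$ is \textsc{exptime}-hard (\cite{FL79}, see also \cite[Chapter~8]{HKT00}). As in \cite[Subsection~5.1]{MP26}, give every modality of a $\PDL$-formula the budget~$0$. A sum of costs is $0$ only if every summand is. So, by induction, the new formula holds at a state of a weighted model iff the old one holds there in the Kripke model formed by the transitions of weight $0$. Every Kripke model arises in this way, so the two formulas are equisatisfiable.
\end{proof}

\section{Conclusion and Future Research}\label{section:Conclusion}

We obtained decidability and weak completeness of $\NPDL$ from one derived induction rule and one finite model on vectors of least costs. The same Truth Lemma showed that satisfiability is \textsc{exptime}-complete, as it is for standard $\PDL$.

We have not treated the extensions by converse and intersection that are discussed in~\cite{MP26}. For converse, it is natural to try imposing the inequalities of Definition~\ref{definition:Model} in both directions. Another question is whether the method adapts to dense cost domains, where the induction on the budget in Lemma~\ref{lemma:Induction} is no longer available.

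\end{document}
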